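# Nine Maximal Combinations of Forgetting Postulates for Ranking Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forgetting in epistemic states is guided by postulates from two traditions, AGM contraction and forgetting in answer set programming. Beierle, Hahn, Howey, Kern-Isberner and Sauerwald evaluated seven operations on ranking functions against 22 such postulates. In this article, we ask which combinations of these postulates can be satisfied by any operator that forgets contingent formulas and keeps the set of possible worlds fixed. For finite signatures with at least three atoms, we exhibit nine maximal satisfiable sets, each realized by an explicit operator. A set that contains Inclusion, or does not contain Order Independence, is satisfiable if and only if it lies in one of the nine. From eight atoms on, the same holds for every set that contains Equivalence or weak Equivalence. An operator of this kind that satisfies Success can satisfy at most 18 of the postulates. Exactly one combination attains this bound, and it includes all AGM postulates and all four Persistence postulates.

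## 1. Introduction

An agent may forget by ceasing to use some atoms, or by giving up a belief. The first view underlies variable elimination and forgetting in answer set programming (ASP) [7]. The second underlies AGM contraction [1]. Beierle, Hahn, Howey, Kern-Isberner and Sauerwald [3] placed both views in one framework of epistemic states and instantiated it with Spohn's ranking functions [14]. Their main result is a table that evaluates seven forgetting operations against 22 postulates. It shows a divide. Minimal c-contraction satisfies all AGM postulates but no Persistence postulate, whereas the two forms of marginalization satisfy all Persistence postulates but violate several AGM postulates.

An evaluation of particular operators cannot tell whether such a divide is forced by the postulates or caused by the choice of operators. We therefore quantify over all *domain-preserving* operators, that is, all operators whose results are defined on the same worlds as their inputs. This class is singled out in [3, Section 7.1] because the AGM postulates are unambiguous for it. It contains five of the seven operations studied there. As in [3], the formulas to be forgotten are contingent.

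For this class, and for signatures with at least three atoms, our contributions are as follows.

- We find nine maximal satisfiable sets of postulates. Only one of them is realized by an operation of [3], namely by lifted marginalization.
- We show that these nine sets decide the satisfiability of every set that contains Inclusion or omits Order Independence. With at least eight atoms, they also decide every set that contains Equivalence or weak Equivalence. This covers 15/16 of the $2^{22}$ sets.
- We show that the AGM postulates and the Persistence postulates are compatible. One operator satisfies both groups and 18 postulates in total, compared with 11 for minimal c-contraction and 16 for lifted marginalization. Under Success, 18 is optimal.

Sections 2 and 3 fix the notation and the postulates. Section 4 defines the operators, and Section 5 states the classification. Section 6 evaluates the operators. Section 7 proves the conflicts among the postulates and completes the classification. Sections 8 and 9 discuss related work and the cases that remain open.

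## 2. Basics on Logic and Ranking Functions

### 2.1 Propositional Logic

Let $\Sigma$ be a finite signature with $n\ge 3$ atoms, and let $\Omega$ be its set of worlds. A world is also read as a complete conjunction. For $D\subseteq\Sigma$, the world $\omega\oplus D$ arises from $\omega$ by flipping the atoms in $D$. The *opposite* of $\omega$ is $-\omega=\omega\oplus\Sigma$. For $S\subseteq\Omega$, put
$$\mathrm{cyl}_D(S)=\{\omega\oplus D' \mid \omega\in S,\ D'\subseteq D\}.$$
The sets $\mathrm{cyl}_D(\{\omega\})$ are the *$D$-fibres*.

For a formula $A$, let $X_A$ be its set of countermodels. Let $V(A)$ be its minimal signature, the set of atoms on which its truth value depends. The formula is *contingent* if $\emptyset\ne X_A\ne\Omega$.

We fix a linear order on $\Omega$, and a linear order on the subsets of $\Sigma$ that extends inclusion. The word "first" refers to these orders. For a world $z$, let $D(z,A)$ be the first set $D$ with $z\oplus D\in X_A$.

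**Lemma 2.1.** *Let $A$ and $C$ be contingent.*

1. *Every $V(A)$-fibre meets $X_A$.*
2. *If $D$ is inclusion-minimal with $z\oplus D\in X_A$, then $D\subseteq V(A)$. In particular, $D(z,A)\subseteq V(A)$.*
3. *$D(z,A\land C)$ equals $D(z,A)$ or $D(z,C)$.*

*Proof.* If $z\oplus D\in X_A$, then $z\oplus(D\cap V(A))\in X_A$. This gives (1) and (2). Statement (3) follows from $X_{A\land C}=X_A\cup X_C$. ∎

### 2.2 Ordinal Conditional Functions

A *ranking function*, or OCF, is a map $\kappa:\Omega\to\mathbb N$ whose *zero set* $B(\kappa)=\kappa^{-1}(0)$ is non-empty. Its beliefs are the formulas true throughout $B(\kappa)$. The rank of a formula is the least rank of its models, with $\min\emptyset=\infty$. The OCF *accepts* a conditional $(C|A)$ if $\kappa(A\land C)<\kappa(A\land\neg C)$.

Two OCFs are *equivalent*, written $\kappa\cong\lambda$, if they accept the same conditionals. This holds exactly when they order the worlds in the same way [3, Section 6.1], that is, when $\lambda=\varphi(\kappa)$ for a map $\varphi$ that is strictly increasing on the values of $\kappa$. They are *linearly equivalent* if $\lambda=q\kappa$ for a rational $q>0$. Two OCFs with the same zero set are linearly equivalent if that set omits at most one world.

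The *flat* OCF $\mathbf 0$ is constantly zero. A world is the *peak* of $\kappa$ if its rank exceeds all other ranks. By $\mathrm{zero}_S(\kappa)$ we denote the OCF that is $0$ on $S$ and agrees with $\kappa$ elsewhere.

## 3. Postulates for Forgetting Operators

Throughout, an *operator* maps each OCF $\kappa$ on $\Omega$ and each contingent formula $A$ to an OCF $\kappa\circ A$ on $\Omega$. It may depend on the syntax of $A$. Iterated applications are read from left to right.

### 3.1 The Postulates

We state the 22 postulates of [3, Section 8] in terms of worlds (cf. [3, Section 7]). We write (A1)–(A7) for the seven AGM postulates and drop the indices of (wC), (sC), (CP) and (LE). We abbreviate $B=B(\kappa)$ and $B_A=B(\kappa\circ A)$.

| Postulate | Condition |
|---|---|
| (A1) Inclusion | $B\subseteq B_A$ |
| (A2) Vacuity | If $B\cap X_A\ne\emptyset$, then $B_A\subseteq B$ |
| (A3) Success | $B_A\cap X_A\neq\emptyset$ |
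| (A4) Recovery | $B_A\subseteq B\cup X_A$ |
| (A5) Extensionality | If $A\equiv C$, then $B_A=B_C$ |
| (A6) Conjunctive Overlap | $B_{A\land C}\subseteq B_A\cup B_C$ |
| (A7) Conjunctive Inclusion | If $B_{A\land C}\cap X_A\ne\emptyset$, then $B_A\subseteq B_{A\land C}$ |
| (CF) Conjunctive Factoring | $B_{A\land C}$ is $B_A$, $B_C$ or $B_A\cup B_C$ |
| (W) Weakening | $\kappa$ accepts every conditional accepted by $\kappa\circ A$ |
| (wC) weakened Consequence | $B_A\subseteq\mathrm{cyl}_{V(A)}(B)$ |
| (sC) strengthened Consequence | $B_A\supseteq\mathrm{cyl}_{V(A)}(B)$ |
| (CP) Consequence Persistence | $B_A=\mathrm{cyl}_{V(A)}(B)$ |
| (wE) weak Equivalence | If $B(\kappa)=B(\lambda)$, then $B(\kappa\circ A)=B(\lambda\circ A)$ |
| (E) Equivalence | If $\kappa\cong\lambda$, then $\kappa\circ A\cong\lambda\circ A$ |
| (BE) Belief Equivalence | If $\kappa\cong\lambda$, then $B(\kappa\circ A)=B(\lambda\circ A)$ |
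| (EBE) Extensional Belief Equivalence | If $\kappa\cong\lambda$ and $A\equiv C$, then $B(\kappa\circ A)=B(\lambda\circ C)$ |
| (LE) Linear Equivalence | If $\kappa,\lambda$ are linearly equivalent, so are $\kappa\circ A,\lambda\circ A$ |
| (OI) Order Independence | $\kappa\circ A\circ C\cong\kappa\circ C\circ A$ |
| (PP) Positive Persistence | $\kappa\circ A$ accepts every conditional over $\Sigma\setminus V(A)$ accepted by $\kappa$ |
| (NP) Negative Persistence | $\kappa$ accepts every conditional over $\Sigma\setminus V(A)$ accepted by $\kappa\circ A$ |
| (EP) Epistemic Persistence | $\kappa$ and $\kappa\circ A$ have the same minimum on each $V(A)$-fibre |
| (BP) Belief Persistence | $\mathrm{cyl}_{V(A)}(B_A)=\mathrm{cyl}_{V(A)}(B)$ |

The first eight are the *AGM postulates*, and the last four are the *Persistence postulates*. All formulas forgotten in a postulate, including $A\land C$, are assumed to be contingent. In (EP) and (BP), the condition of [3] that $A$ belongs to a sublanguage is read up to logical equivalence. This is the reading under which (EP) implies (PP) there.

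### 3.2 Relationships Among Postulates

**Lemma 3.1.** *The following statements hold for every operator.*

1. *(CP) is the conjunction of (wC) and (sC), and (sC) implies (A3).*
2. *(CF) implies (A6), and (W) implies (NP).*
3. *(EP) implies (PP), (NP) and (BP). Each of (CP), (PP), (EP), (BP) implies (wC).*
4. *Each of (E), (wE), (EBE) implies (BE). Together, (E) and (A5) imply (EBE).*

*Proof.* That (sC) implies (A3) follows from Lemma 2.1(1). The minima on the $V(A)$-fibres determine the ranks of all formulas over $\Sigma\setminus V(A)$, so (EP) implies (PP), (NP) and (BP). To obtain (wC) from (PP), consider $(C|\top)$ for a formula $C$ over $\Sigma\setminus V(A)$ whose set of models is $\mathrm{cyl}_{V(A)}(B)$. The remaining claims are immediate from the definitions. ∎

## 4. Nine Forgetting Operators

### 4.1 Seven Direct Constructions

**Definition 4.1.** We define the following operators.

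- *Identity:* $\kappa\circ A=\kappa$.
- *Reset:* $\kappa\circ A=\mathbf 0$.
- *Conditional reset:* $\kappa\circ A=\kappa$ if $B(\kappa)$ meets $X_A$, and $\kappa\circ A=\mathbf 0$ otherwise.
- *Full contraction:* $\kappa\circ A=\mathrm{zero}_{X_A}(\kappa)$.
- *Hamming contraction:* $\kappa\circ A=\mathrm{zero}_{S_A}(\kappa)$, where $S_A$ consists of the worlds of $X_A$ at least Hamming distance from $B(\kappa)$.
- *Lifted marginalization* and *dilation:* both have the form
$$(\kappa\circ A)(\omega)=\min_{D\in\mathcal D(A)}\kappa(\omega\oplus D).\tag{1}$$
For lifted marginalization [3], $\mathcal D(A)$ consists of all subsets of $V(A)$. For dilation,
$$\mathcal D(A)=\{D \mid \text{there is } x\in X_A \text{ with } x\oplus\{a\}\models A\text{ for all }a\in D\}.$$

### 4.2 Tagged Contraction

The last two operators choose a *root* $z\in B(\kappa)$ and give rank zero to $z\oplus D(z,A)$. For successive operations to commute, they must use the same root. The first operator stores the root in the numerical value of the greatest rank.

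**Definition 4.2.** Number the worlds $0,\dots,2^n-1$. The root $z$ of $\kappa$ is the world with number $(\max\kappa)\bmod 2^n$ if that world lies in $B(\kappa)$. Otherwise it is the first world of $B(\kappa)$. Let $\kappa'=\mathrm{zero}_{\{z\oplus D(z,A)\}}(\kappa)$.

If $\kappa'$ is flat, *tagged contraction* returns $\kappa'$. Otherwise it raises the first world of greatest rank in $\kappa'$ to the least integer above $\max\kappa'$ that is congruent to the number of $z$ modulo $2^n$.

### 4.3 Anchored Contraction

To satisfy (E), we store the root in the order of the worlds instead. We let it be determined by the peak.

Write $\Sigma=\{a_1,\dots,a_n\}$. The sets $\Sigma,\Sigma\setminus\{a_1\},\dots,\Sigma\setminus\{a_{n-1}\}$ form a basis of the vector space of subsets of $\Sigma$ under symmetric difference. A cyclic Gray code in this basis gives a permutation $f$ of $\Omega$ that consists of a single cycle and satisfies
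$$f(t)=t\oplus(\Sigma\setminus J(t)),\qquad |J(t)|\le 1 .$$
Put $t^*=t\oplus J(t)$, so that $f(t)=-t^*$.

**Definition 4.3.** Let $B=B(\kappa)$. A world $t\notin B$ is an *anchor* of $\kappa$ with *root* $z\in B$ in each of the following cases.

- Type I: $t^*\notin B$ and $-t\in B$. The root is $z=-t$.
- Type II: $t^*\in B$ and $-t^*\in B$. The root is $z=-t^*$.
- Type III: $J(t)=\{b\}$, and $B$ is the set of all worlds that differ from $t$ on $b$. The root is $z=-t$.

The types are mutually exclusive, since type III entails $t^*\in B$ and $-t^*\notin B$. Let $Z(\kappa)=\{t\notin B\mid -t\in B\}$.

**Lemma 4.4.** *Let $\kappa$ be non-flat. If $Z(\kappa)\neq\emptyset$, then $Z(\kappa)$ contains an anchor. Otherwise $\kappa$ has an anchor of type II.*

*Proof.* If $t\in Z(\kappa)$ is not an anchor, then $t^*\in B$ and $-t^*\notin B$, so $f(t)\in Z(\kappa)$. Since $f$ is a single cycle and $Z(\kappa)\ne\Omega$, a non-empty $Z(\kappa)$ must contain an anchor.

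If $Z(\kappa)=\emptyset$, then $B$ is closed under taking opposites. Some $t\notin B$ has $f(t)\in B$, and this $t$ has type II. ∎

The *active anchor* of a non-flat $\kappa$ is selected by the first applicable rule:

- (R1) the peak, if there is one and it is an anchor;
- (R2) the first anchor in $Z(\kappa)$;
- (R3) the first among the anchors of greatest rank.

**Definition 4.5.** For $D\subseteq\Sigma$, put $\mathbf 0[D]=\mathbf 0$. Let $\kappa$ be non-flat with active anchor $t$, root $z$ and $J=J(t)$. Then $\kappa[D]$ is given by the first applicable case.

**(a)** If $D=\emptyset$, then $\kappa[D]=\kappa$.

**(b)** If $t$ has type III with $J=\{b\}$, then $\kappa[D]=\mathbf 0$ if $b\in D$, and $\kappa[D]=\kappa$ otherwise.

**(c)** Let $D\supseteq\Sigma\setminus J$. If $\mathrm{cyl}_D(B)=\Omega$, then $\kappa[D]=\mathbf 0$. Otherwise $J=\{b\}$, $D=\Sigma\setminus\{b\}$, and all worlds of $B$ agree with $z$ on $b$, so $t$ has type I. Let $m>0$ be the least rank of a world that differs from $z$ on $b$. Then $\kappa[D]$ is $0$ on the worlds that agree with $z$ on $b$, is $2m$ at $t$, and is $m$ elsewhere.

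**(d)** If $t$ has type II and $D=J$, then $\kappa[D]=\mathrm{zero}_{\{-t\}}(\kappa)$. Here $-t=z\oplus D$.

**(e)** In the remaining case, identify each world with the set of atoms on which it differs from $z$. Thus $t=\Sigma$ in type I and $t=\Sigma\setminus J$ in type II. The set $P=D\cap t$ is non-empty. Put
$$\mu_P(\omega)=\min_{Q\subseteq P}\kappa(\omega\cup Q),\qquad M=\max\{\kappa(\omega)\mid\omega\notin\{t,-t\}\}.$$
Using the first applicable line, define
$$\kappa[D](\omega)=\begin{cases}0&\text{if }\omega\subseteq D\text{ or }\mu_P(\omega)=0,\\ 2\max\kappa&\text{if }\omega=t,\\ \mu_P(\omega)&\text{if }\omega\cap P=\emptyset,\\ M&\text{otherwise.}\end{cases}\tag{2}$$

*Anchored contraction* is defined by $\mathbf 0\circ A=\mathbf 0$ and $\kappa\circ A=\kappa[D(z,A)]$.

Case (e) moves the minimum of each $P$-fibre to the world of that fibre nearest to the root. This allows $t$ to become the peak without violating (EP).

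## 5. Classification: Overview

A set of postulates is *satisfiable* if some operator satisfies all its members. Table 1 defines nine sets by listing the postulates they omit.

| Set | Operator | Omitted postulates | Size |
|---|---|---|---|
| $\Pi_1$ | identity | A3, sC, CP | 19 |
| $\Pi_2$ | Hamming contraction | W, sC, CP, OI | 18 |
| $\Pi_3$ | lifted marginalization | A2, A4, A6, A7, CF, W | 16 |
| $\Pi_4$ | reset | A2, A4, wC, CP, PP, EP, BP | 15 |
| $\Pi_5$ | conditional reset | A4, sC, wC, CP, PP, EP, BP | 15 |
| $\Pi_6$ | dilation | A2, A4, A7, CF, W, sC, CP | 15 |
| $\Pi_7$ | anchored contraction | A2, A4, A7, wE, W, sC, CP | 15 |
| $\Pi_8$ | full contraction | A2, W, sC, wC, CP, PP, EP, BP | 14 |
| $\Pi_9$ | tagged contraction | A2, A7, W, sC, CP, wE, E, BE, EBE, LE | 12 |

*Table 1: Nine maximal satisfiable sets of postulates.*

**Theorem 5.1.** *Consider domain-preserving operators for contingent formulas over $n\ge3$ atoms.*

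1. *Each $\Pi_i$ is a maximal satisfiable subset of the 22 postulates. The operator listed with it satisfies exactly the postulates in $\Pi_i$.*
2. *Let $\Gamma$ be a set of postulates for which at least one of the following holds:*
   - *(i) $\Gamma$ does not contain (OI);*
   - *(ii) $\Gamma$ contains (A1);*
   - *(iii) $n\ge 8$, and $\Gamma$ contains (E) or (wE).*

   *Then $\Gamma$ is satisfiable if and only if $\Gamma\subseteq\Pi_i$ for some $i$.*

**Corollary 5.2.** *In the same setting, an operator that satisfies Success satisfies at most 18 of the postulates. If it satisfies 18, they form the set $\Pi_2$.*

The set $\Pi_2$ contains all AGM postulates and all Persistence postulates. It also properly contains the set of postulates established in [3] for each of the four classes of c-contractions. Both results are proved in Section 7.3.

## 6. Evaluation of the Nine Operators

In this section we show that each operator satisfies its set $\Pi_i$. All nine operators depend on $A$ only through $X_A$, and none raises a world of rank zero. Hence all satisfy (A1) and (A5). We use Lemma 3.1 without further mention.

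### 6.1 The Direct Constructions

**Proposition 6.1.** *Each operator of Definition 4.1 satisfies the set listed with it in Table 1.*

*Proof.* In each case $B_A$ depends only on $B$ and $A$, which gives (wE). Each operator commutes with strictly increasing transformations of ranks that fix $0$, which gives (E) and (LE).

[*Identity.*] The postulates (A2), (A4), (A7), (CF), (W), (OI) and (EP) are immediate.

[*Reset.*] The postulates (A3), (A7), (CF), (sC) and (OI) are immediate. A conditional accepted by $\mathbf 0$ has a verifying world and no falsifying world. Every OCF accepts such a conditional, so (W) holds.

[*Conditional reset.*] The postulates (A2) and (A3) are immediate, and (W) follows as for reset. If $A\land C$ is believed, then $B_A=B_C=B_{A\land C}=\Omega$. Otherwise $B_{A\land C}=B$, at least one conjunct is not believed, and forgetting a conjunct that is not believed also yields $B$. This gives (CF) and (A7). Forgetting $A$ and $C$ in either order yields $\mathbf 0$ if $\kappa$ believes one of them, and yields $\kappa$ otherwise. So (OI) holds.

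[*Full contraction.*] We have $B_A=B\cup X_A$ and $B_{A\land C}=B_A\cup B_C$, which gives (A3), (A4), (A7) and (CF). Postulate (OI) is immediate. By Lemma 2.1(1), the result has minimum $0$ on every $V(A)$-fibre. So every conditional over $\Sigma\setminus V(A)$ that it accepts is accepted by $\mathbf 0$, and hence by $\kappa$. This gives (NP).

[*Hamming contraction.*] We have $B_A=B\cup S_A$, and $S_A\subseteq B$ whenever $B$ meets $X_A$. This gives (A2), (A3) and (A4). Comparing the distances of $X_A$ and $X_C$ from $B$ shows that $S_{A\land C}$ is $S_A$, $S_C$ or their union, which gives (CF). If $B_{A\land C}$ meets $X_A$, then $X_A$ is at least as close to $B$ as $X_C$ is. Then $S_A\subseteq S_{A\land C}$, which gives (A7). By Lemma 2.1(2), each world of $S_A$ shares its $V(A)$-fibre with a nearest world of $B$. Only fibres with minimum $0$ are changed, so (EP) holds.

[*Lifted marginalization and dilation.*] In both cases $\mathcal D(A)$ contains $\emptyset$ and consists of subsets of $V(A)$. So the value in (1) is at most $\kappa(\omega)$ and at least the minimum of $\kappa$ on the $V(A)$-fibre of $\omega$. This gives (EP). Forgetting $A$ and $C$ in either order yields
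$$\omega\mapsto\min\{\kappa(\omega\oplus D\oplus D')\mid D\in\mathcal D(A),\ D'\in\mathcal D(C)\},$$
so (OI) holds. Lifted marginalization satisfies (CP) by definition.

For dilation, let $z\in B$, $D=D(z,A)$ and $x=z\oplus D$. By minimality of $D$, we have $x\oplus\{a\}\models A$ for all $a\in D$. Hence $D\in\mathcal D(A)$ and $x\in B_A$, which gives (A3). A world that witnesses $D\in\mathcal D(A\land C)$ falsifies $A$ or $C$, and then it witnesses $D\in\mathcal D(A)$ or $D\in\mathcal D(C)$, respectively. This gives (A6). ∎

### 6.2 Tagged Contraction

**Proposition 6.2.** *Tagged contraction satisfies $\Pi_9$.*

*Proof.* We have $B_A=B\cup\{x\}$ with $x=z\oplus D(z,A)$. This gives (A3) and (A4), and Lemma 2.1(3) gives (CF).

The world $x$ lies in the $V(A)$-fibre of $z$, so lowering it changes no fibre minimum. Raising one world of greatest rank changes none either, because every $V(A)$-fibre has at least two elements. Hence (EP) holds.

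A non-flat result has root $z$ again. Let $y=z\oplus D(z,C)$ and $\lambda=\mathrm{zero}_{\{x,y\}}(\kappa)$. If $\lambda$ is flat, so is $\kappa\circ A\circ C$. Otherwise, $\kappa\circ A\circ C$ arises from $\lambda$ by making its first world of greatest rank the peak. Indeed, the world raised in the first step is either that world, or it is $y$ and is lowered to zero in the second step. This description is symmetric in $A$ and $C$, so (OI) holds. ∎

### 6.3 Anchored Contraction

We first record three facts about case (e) of Definition 4.5.

**(F1)** *The first line of (2) does not apply to $t$. In type I, it does not apply to $t^*$ either.* These worlds contain $\Sigma\setminus J$, so they are not subsets of $D$. Moreover $\mu_P(t)=\kappa(t)>0$, and in type I we have $\mu_P(t^*)\ge\min\{\kappa(t^*),\kappa(t)\}>0$.

**(F2)** *If $\omega\cap P=\emptyset$, then $\mu_P(\omega)\le M$.* The $P$-fibre of $\omega$ contains two worlds that differ in one atom, and at most one of them lies in $\{t,-t\}$.

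**(F3)** *Only the first line of (2) yields the value $0$.* If the last line applies to $\omega$, then $\omega\ne t$, and $\omega\neq -t$ because $-t$ is disjoint from $P$. Hence $M\ge\kappa(\omega)\ge\mu_P(\omega)>0$.

**Lemma 6.3.** *Let $\kappa$ be non-flat with active anchor $t$ and root $z$.*

1. *$\kappa[D](z\oplus D)=0$, and $\kappa[D]$ has the same minimum as $\kappa$ on every $D$-fibre.*
2. *If $\kappa[D]$ is not flat, it has active anchor $t$ and root $z$. The type of $t$ is unchanged, except that it becomes III in case (c).*

*Proof.* [*Statement (1).*] Cases (a)–(d) follow directly from the definition. In case (e), the first line of (2) applies to $z\oplus D$.

For the minima, recall that each $D$-fibre is a union of $P$-fibres. Consider a $P$-fibre and its member $\omega$ with $\omega\cap P=\emptyset$. If $\omega\subseteq D$, this fibre lies in the $D$-fibre of $z$, whose minimum is $0$ before and after the change. Otherwise no member of the fibre is a subset of $D$, and $\omega$ receives the old minimum $\mu_P(\omega)$ of the fibre. Another member receives $0$ only if that minimum is $0$, and otherwise it receives at least $M$. By (F2), the minimum is unchanged.

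[*Statement (2).*] Cases (a) and (b) are trivial. In case (c), $t$ becomes the peak and is an anchor of type III with root $z$. In case (e), $t$ becomes the peak and keeps its type by (F1) and (F3). In both cases (R1) selects $t$.

In case (d), $t$ remains an anchor of type II in $\kappa'=\kappa[D]$. If $t$ was selected by (R1), it remains the peak. If it was selected by (R2), then $\kappa'=\kappa$.

Suppose that it was selected by (R3). Then $B(\kappa)$ is closed under taking opposites, so $Z(\kappa')=\{t\}$. Thus (R2) selects $t$ in $\kappa'$, unless (R1) selects some $u\ne t$. Such a $u$ lies outside $Z(\kappa')$, so it has type II and $u^*,-u^*\in B(\kappa')$. Neither of these two worlds is $-t$, because $t\notin B(\kappa')$. Hence $u$ is already an anchor of $\kappa$, and $\kappa(u)>\kappa(t)$. This contradicts (R3). ∎

**Lemma 6.4.** *$\kappa[D][D']\cong\kappa[D'][D]$ holds for all $\kappa$, $D$ and $D'$.*

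*Proof.* The claim is immediate if $\kappa$ is flat, if its active anchor has type III, if $D=D'$, or if one of the sets is empty. We exclude these cases and use Lemma 6.3 throughout. Up to symmetry, three cases remain.

[*$D$ falls under (c).*] If $D=\Sigma$, both sides are flat. So let $J=\{b\}$ and $D=\Sigma\setminus\{b\}$.

Suppose that $b\in D'$, or that $B(\kappa)$ contains worlds with both values of $b$. Then $\kappa[D]$ is flat, or it has type III and is made flat by $D'$. The zero set of $\kappa[D']$ contains worlds with both values of $b$, so $\kappa[D'][D]$ is flat as well.

Otherwise $t$ has type I, and $\kappa[D]$ has type III and is left unchanged by $D'$. In $\kappa[D']$ the anchor still has type I, and all worlds of rank zero still agree with $z$ on $b$. Both sides therefore have the three levels described in (c).

[*$D$ falls under (d), and $D'$ under (e).*] Here $-t=J$ as a set, and $J$ is disjoint from $P'=D'\cap t$. The value $\kappa(-t)$ enters neither $M$ nor any $\mu_{P'}(\omega)$ with $\omega\ne-t$. So the two sides agree outside $\{t,-t\}$. Both are zero at $-t$ and have the peak $t$.

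[*Both sets fall under (e).*] Put $P=D\cap t$, $P'=D'\cap t$, $\kappa'=\kappa[D]$ and $\kappa''=\kappa'[D']$. By (F3), $\kappa''(\omega)=0$ holds if and only if $\omega\subseteq D'$ or $\kappa'(\omega\cup Q)=0$ for some $Q\subseteq P'$. Hence
$$B(\kappa'')=\{\omega\mid \omega\subseteq D\text{ or }\omega\subseteq D'\text{ or }\mu_{P\cup P'}(\omega)=0\},$$
where $\mu$ is computed from $\kappa$. This set is symmetric in $D$ and $D'$, and $t$ is the peak on both sides. If at most one world other than $t$ has positive rank, the two sides are therefore equivalent. Assume from now on that at least two do.

We claim that $M$ has the same value for $\kappa'$ as for $\kappa$. By (F2), $\kappa'(\omega)\le M$ for all $\omega\ne t$. Pick $a\in P$. By (2), the set $B(\kappa')$ is closed under deleting $a$. If it contained all worlds $\omega\ne t$ with $a\in\omega$, then only $t$ and $t\setminus\{a\}$ could have positive rank, contrary to our assumption. So some such $\omega$ has positive rank. It has rank $M$ in $\kappa'$ and differs from $-t$, which proves the claim.

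Now let $\omega\ne t$ have positive rank in $\kappa''$. If $\omega$ meets $P'$, then $\kappa''(\omega)=M$. Otherwise
$$\kappa''(\omega)=\min_{Q\subseteq P'}\kappa'(\omega\cup Q),$$
and all terms are positive. A term is at least $M$ if $\omega\cup Q$ meets $P$, and it equals $\mu_P(\omega\cup Q)\le M$ if not. If $\omega$ meets $P$, the minimum is thus $\kappa'(\omega)=M$. If $\omega$ does not meet $P$, the minimum is attained with $Q\subseteq P'\setminus P$ and equals $\mu_{P\cup P'}(\omega)$.

Altogether, $\kappa''(\omega)$ is $M$ if $\omega$ meets $P\cup P'$, and it is $\mu_{P\cup P'}(\omega)$ otherwise. This is symmetric in $D$ and $D'$. ∎

**Proposition 6.5.** *Anchored contraction satisfies $\Pi_7$.*

*Proof.* Lemma 6.3(1) gives (A3). Since $D(z,A)\subseteq V(A)$, it also gives (EP). Lemma 2.1(3) gives (CF). By Lemma 6.3(2),
$$\kappa\circ A\circ C=\kappa[D(z,A)][D(z,C)],$$
so Lemma 6.4 gives (OI).

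The active anchor and the applicable case depend only on the order of the worlds. In every case, the order of the result is determined by the order of $\kappa$, so (E) holds. Multiplying $\kappa$ by $q$ multiplies every value of the result by $q$, so (LE) holds. ∎

## 7. Conflicts Among Postulates

None of the arguments in this section assumes (A5).

### 7.1 Conflicts in a Single Step

**Proposition 7.1.** *Let an operator satisfy (A3).*

1. *If it satisfies (W), it violates (A4) and (wC).*
2. *If it satisfies (sC), it violates (A2) and (A4).*
3. *If it satisfies (CP), it violates (A6) and (A7).*

*Proof.* Let $z$ make all atoms false. Let $\kappa$ be $0$ at $z$ and $1$ elsewhere, and let $a,b$ be distinct atoms.

(1) By (A3), $\kappa\circ\neg a$ is zero at some $x\ne z$. If it were positive at some $\omega$, it would accept $(x\,|\,x\lor\omega)$, which $\kappa$ does not accept. So $B_{\neg a}=\Omega$, which violates (A4) and (wC).

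(2) By (sC), $z\oplus\{a\}\in B_a$. This violates (A2) and (A4).

(3) The world $z\oplus\{a,b\}$ lies in $B_{a\land b}$ but not in $B_a\cup B_b$, so (A6) fails. The set $B_{(a\lor b)\land a}=\{z,z\oplus\{a\}\}$ meets $X_{a\lor b}$ but does not contain $B_{a\lor b}$, so (A7) fails. ∎

### 7.2 Conflicts with Order Independence

**Lemma 7.2.** *Assume (A3), (OI), and one of (E) and (wE). Then $B(\kappa\circ A_1\circ\dots\circ A_k)$ does not depend on the order of the formulas, and it meets every $X_{A_i}$.*

*Proof.* Exchanging two consecutive formulas yields equivalent OCFs at that point. The later steps preserve equivalence under (E), and they preserve equality of zero sets under (wE). For the second claim, move $A_i$ to the end and apply (A3). ∎

Three of the conflicts reduce to one combinatorial statement. We write $pq$ for the pair $\{p,q\}$, and $H,S$ for the multiset $H$ with $S$ added.

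**Lemma 7.3.** *Let $Y$ have six elements. There is no map $U$ from finite multisets of two-element subsets of $Y$ to subsets of $Y$ such that $U(\emptyset)=\emptyset$ and, for all $H$ and $S$,*

- *(U1) $U(H)$ meets every member of $H$;*
- *(U2) $U(H,S)\subseteq U(H)\cup S$;*
- *(U3) $U(H,S)\subseteq U(H)$ if $U(H)$ meets $S$.*

*Proof.* Suppose that $U$ exists. Take three elements, and direct each pair $S$ among them towards an element of $U(S)\cap S$. Every tournament on three vertices has a directed path of length two. So the elements can be named $a,b,c$ with $b\in U(ab)$ and $c\in U(bc)$.

Let $G$ consist of $ab$ and $bc$. By (U3), $U(G)\subseteq U(ab)\subseteq\{a,b\}$. For each of the other three elements $d$, we likewise have $U(bc,cd)\subseteq\{b,c\}$. By (U2),
$$d\notin U(G,cd).\tag{3}$$

We claim that, for every naming $d,e,g$ of the other three elements,
$$d\in U(G,de)\quad\text{implies}\quad e\notin U(G,cd,eg).\tag{4}$$
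Suppose that $d\in U(G,de)$ and $e\in U(G,cd,eg)$. By (U3), $U(G,de,cd)\subseteq U(G,de)$, and the latter set omits $c$. Hence $c\notin U(G,de,cd,eg)$. Again by (U3), $U(G,cd,eg,de)\subseteq U(G,cd,eg)$, and the latter set omits $d$ by (3). So $U(G,cd,de,eg)$ misses $cd$, contrary to (U1). This proves (4).

Now choose the names so that $d\in U(G,de)$. By (4) and (U1), $g\in U(G,cd,eg)$, and then $g\in U(G,eg)$ by (U2). Applying (4) with $e$ and $g$ exchanged gives $d\notin U(G,dg)$, so $g\in U(G,dg)$. We can therefore apply (4) twice with $g$ in the first role. This shows that neither $d$ nor $e$ lies in $U(G,cg,de)$, contrary to (U1). ∎

**Proposition 7.4.** *Let an operator satisfy (A3), (OI), and at least one of (A1), (E), (wE).*

1. *It does not satisfy both (A2) and (A4).*
2. *If it satisfies (A1), or if $n\ge 8$, then it satisfies neither both (A2) and (wC), nor both (A7) and (wC).*

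*Proof.* **Part I: (A1) holds.** Let $B(\kappa)=\{z\}$, let $a,b,c$ be distinct atoms, and put $x=z\oplus\{a\}$ and $y=z\oplus\{b\}$. Take $A$ with $X_A=\{x,y\}$. By (A3) and symmetry, we may assume $x\in B(\kappa\circ A)$.

If (A4) holds, let $C=\neg y$. If instead (wC) holds, let $C$ be the literal over $b$ that is true in $z$. In both cases $\lambda=\kappa\circ C$ has the zero set $\{z,y\}$. By (A1) and (OI),
$$x\in B(\kappa\circ A\circ C)=B(\lambda\circ A).$$
This contradicts (A2), because $y\in B(\lambda)\cap X_A$.

Now assume (A7) and (wC). Let $L$ be the literal over $c$ that is false in $z$, so that $A\land L\equiv L$. By (A1), $B(\lambda\circ(A\land L))$ contains $y\in X_A$. Then (A7) and (wC) give $B(\lambda\circ A)\subseteq\mathrm{cyl}_{\{c\}}(\{z,y\})$. This set omits $x$, a contradiction.

**Part II: (E) or (wE) holds.** In each case we construct a map excluded by Lemma 7.3. Lemma 7.2 ensures that the map is well defined and satisfies (U1). Let $B(\kappa)=\{z\}$, where $z$ makes all atoms false.

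[*(A2) and (A4).*] Let $Y$ consist of six worlds other than $z$. For each pair $S$, fix a formula whose set of countermodels is $S$. Forget the formulas for the members of $H$ in $\kappa$, and let $U(H)$ be the intersection of the resulting zero set with $Y$. Then (A4) gives (U2), and (A2) gives (U3).

[*(A2) and (wC).*] Let $Y$ consist of six atoms. For $S=pq$, put $C_S=\neg p\land\neg q$. Forget the formulas $C_S$ for $S\in H$ in $\kappa$. Let $U(H)$ be the set of atoms of $Y$ that are true in some world of the resulting zero set. Then (wC) gives (U2), and (A2) gives (U3).

[*(A7) and (wC).*] Keep $Y$ and $C_S$ as in the last case, and take two further atoms $u,v$. Put
$$G=u\lor v,\qquad A_S=C_S\lor G,\qquad N_S=A_S\land G.$$
Note that $N_S\equiv G$. We first show that $B(\lambda)\subseteq X_G$ implies
$$B(\lambda\circ N_S)\subseteq B(\lambda)\quad\text{and}\quad B(\lambda\circ A_S)\subseteq\mathrm{cyl}_S(B(\lambda)).\tag{5}$$

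Since $N_S\land u\equiv u$, the set $B(\lambda\circ(N_S\land u))$ lies in $\mathrm{cyl}_{\{u\}}(B(\lambda))$ and contains a world that falsifies $u$. That world falsifies $N_S$. So (A7) gives $B(\lambda\circ N_S)\subseteq\mathrm{cyl}_{\{u\}}(B(\lambda))$. The same holds for $v$, and the two cylinders intersect in $B(\lambda)$. This proves the first inclusion.

Since $A_S\land C_S\equiv C_S$, the set $B(\lambda\circ(A_S\land C_S))$ lies in $\mathrm{cyl}_S(B(\lambda))\subseteq X_G$ and contains a world that falsifies $C_S$. That world falsifies $A_S$, so (A7) gives the second inclusion.

Let $B_m(H)$ be the zero set obtained from $\kappa$ by forgetting $A_S$ for all $S\in H$, together with $m$ copies of each of the fifteen formulas $N_S$. By (5), all zero sets along the way lie in $X_G$, and $B_m(H)$ decreases with $m$. It is therefore eventually constant. Let $U(H)$ be the set of atoms of $Y$ that are true in some world of this limit. Then $U(\emptyset)=\emptyset$.

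Given $H$ and $S$, choose $m$ so large that $B_m(H)$ and $B_m(H,S)$ have reached their limits. Let $\lambda$ be an OCF produced by a sequence that defines $B_m(H)$. Then $B_m(H,S)=B(\lambda\circ A_S)$, so (5) gives (U2). Moreover,
$$B_{m+1}(H)\subseteq B(\lambda\circ N_S)\subseteq B_m(H),$$
so $B(\lambda\circ N_S)=B(\lambda)$. If $U(H)$ meets $S$, this set meets $X_{A_S}$. Applying (A7) to $N_S=A_S\land G$ then yields $B(\lambda\circ A_S)\subseteq B(\lambda)$, which gives (U3). ∎

**Proposition 7.5.** *Let an operator satisfy (A3), (A4), (wC) and (OI). Then it violates (E) and (wE). If it also satisfies (A1), it violates (BE) and (LE).*

*Proof.* Take worlds $w,w'$ that differ in exactly one atom $a$, and a formula $A$ with $X_A=\{w,w'\}$. Then $V(A)=\Sigma\setminus\{a\}$. For $T\subseteq\Omega$, let $\lambda\langle T\rangle$ arise from $\lambda$ by successively forgetting $\neg\omega$ for all $\omega\in T$.

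[*(E) and (wE) are violated.*] Assume one of them. Then (BE) holds. By Lemma 7.2 and (A4), $B(\lambda\langle T\rangle)=T$ whenever $B(\lambda)\subseteq T$.

Let $B(\lambda)=T=\Omega\setminus\{w,w'\}$, and put $\nu=\lambda\langle T\rangle\circ A$. The set $B(\nu)$ contains $T$ and, without loss of generality, $w$. It omits at most one world, so $\nu\cong\nu\langle B(\nu)\rangle$. By (BE) and Lemma 7.2, $B(\nu\circ\neg w')=\Omega$. Hence $\lambda_1=\lambda\langle T\rangle\circ\neg w'$ has the zero set $S=\Omega\setminus\{w\}$ and satisfies $B(\lambda_1\circ A)=\Omega$.

Now let $B(\kappa)=\{w'\}$. By (wC), $w\notin B(\kappa\circ A)$. The OCF $\lambda_2=\kappa\langle S\rangle$ also has the zero set $S$, so $\lambda_2\cong\lambda_1$. But $B(\lambda_2\circ A)=B((\kappa\circ A)\langle S\rangle)=S$, which contradicts (BE).

[*Under (A1), also (BE) and (LE) are violated.*] By (A1), (A3) and (A4), forgetting $\neg\omega$ adds exactly $\omega$ to the zero set. By (OI) and induction on $|T|$,
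$$B(\lambda\langle T\rangle\circ A)=B(\lambda\circ A)\cup T .$$
Put $S=\Omega\setminus\{w\}$. Let $B(\kappa_1)=\{z\}$, where $z\neq w$ agrees with $w$ on $a$, and let $B(\kappa_2)=\{w'\}$. By (A3) and (wC), $w$ lies in $B(\kappa_1\circ A)$ but not in $B(\kappa_2\circ A)$.

The OCFs $\kappa_1\langle S\rangle$ and $\kappa_2\langle S\rangle$ both have the zero set $S$, so they are linearly equivalent. After forgetting $A$, their zero sets are $\Omega$ and $S$, respectively. ∎

The last conflict explains why the sets $\Pi_6$ and $\Pi_7$ cannot be merged.

**Proposition 7.6.** *No operator satisfies all of (A3), (CF), (wC), (wE) and (OI).*

*Proof.* Suppose that one does. By (wE), each formula $A$ induces a map $T_A$ on the non-empty subsets of $\Omega$. By (OI), these maps commute. Write $T_\omega$ for $T_{\neg\omega}$. By (A3), every value of a product with a factor $T_\omega$ contains $\omega$.

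[*A local bound.*] Let $u$ be a world and $L$ a literal over the atom $c$. Let $v$ be the member of $\{u,u\oplus\{c\}\}$ that falsifies $L$. We claim that
$$v\in X_A\subseteq X_L\quad\text{implies}\quad T_A\{u\}\subseteq\{u,u\oplus\{c\}\}.\tag{6}$$
Take $C$ with $X_C=X_L\setminus\{v\}$. Then $A\land C\equiv L$, so $T_{A\land C}\{u\}\subseteq\{u,u\oplus\{c\}\}$ by (wC). This set misses $X_C$, so by (A3) it does not contain $T_C\{u\}$. By (CF), $T_{A\land C}\{u\}=T_A\{u\}$, which proves (6). Applying (6) with two different atoms gives $T_u\{u\}=\{u\}$.

[*Edges.*] Fix a world $z$. For $i=1,2,3$, put $y_i=z\oplus\{a_i\}$, $e_i=\{z,y_i\}$ and $T_i=T_{y_i}$. For $i<j$, let $T_{ij}=T_{ji}$ be the map of $\neg y_i\land\neg y_j$.

The set $T_i\{z\}=T_iT_z\{z\}$ contains $e_i$, so it equals $e_i$ by (6). In the same way, $T_z\{y_i\}=e_i$. Applying (6) with the third atom gives $y_j\notin T_{ij}\{y_i\}$. By (CF), $T_{ij}\{y_i\}=T_i\{y_i\}=\{y_i\}$. Applying $T_z$ yields
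$$T_{ij}e_i=e_i .\tag{7}$$

[*Squares.*] Put $Q_{ij}=T_ie_j=T_je_i$. This set contains $z$, $y_i$ and $y_j$. Let $L$ be the literal over $a_i$ that is true in $z$. Then $T_L\{z\}=T_LT_z\{z\}=e_i$ by (A3) and (wC). Hence
$$Q_{ij}=T_Le_j\subseteq\mathrm{cyl}_{\{a_i,a_j\}}(\{z\}).$$
By (7), $T_i$ and $T_j$ map $T_{ij}\{z\}$ to $e_i$ and $e_j$, respectively. So $T_{ij}\{z\}$ is none of $e_i$, $e_j$, $Q_{ij}$. By (CF) it equals $e_i\cup e_j$. Thus $Q_{ij}\ne e_i\cup e_j$, and $Q_{ij}$ is the full square $\mathrm{cyl}_{\{a_i,a_j\}}(\{z\})$.

[*The contradiction.*] By (7), $T_1$ and $T_2$ map $T_{12}e_3$ to $Q_{13}$ and $Q_{23}$, respectively. Since $y_1\in T_2Q_{13}$ and $y_2\in T_1Q_{23}$, the set $T_{12}e_3$ is neither $Q_{13}$ nor $Q_{23}$. By (CF) and symmetry,
$$T_{12}e_3=Q_{13}\cup Q_{23},\qquad T_{13}e_2=Q_{12}\cup Q_{23}.$$
Let $K=T_{13}T_{12}\{z\}$. Applying (CF) at $T_{12}\{z\}$ shows that $K$ is $e_1$ or $Q_{13}\cup Q_{23}$. Applying it at $T_{13}\{z\}$ shows that $K$ is $e_1$ or $Q_{12}\cup Q_{23}$. The two unions differ, so $K=e_1$. Using (7) once more, we obtain
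$$Q_{13}=T_3K=T_{12}T_{13}e_3=T_{12}e_3=Q_{13}\cup Q_{23},$$
which is false. ∎

### 7.3 Proof of the Classification

*Proof of Theorem 5.1.* By Section 6, every subset of some $\Pi_i$ is satisfiable. Conversely, let an operator satisfy a set $\Gamma$ as in statement (2). If it violates (A3), it violates (sC) and (CP), so $\Gamma\subseteq\Pi_1$. Assume that it satisfies (A3). Recall that a violation of (wC) entails violations of (CP), (PP), (EP) and (BP).

[*Case 1: (sC) holds.*] By Proposition 7.1, (A2) and (A4) fail. If (wC) fails, then $\Gamma\subseteq\Pi_4$. Otherwise (CP) holds, so (W), (A6), (A7) and (CF) fail, and $\Gamma\subseteq\Pi_3$.

[*Case 2: (sC) fails and (W) holds.*] By Proposition 7.1, (A4) and (wC) fail, so $\Gamma\subseteq\Pi_5$.

In the remaining cases, (W), (sC) and (CP) fail. If (OI) is not in $\Gamma$, then $\Gamma\subseteq\Pi_2$. Otherwise (ii) or (iii) holds, and both parts of Proposition 7.4 apply.

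[*Case 3: (wC) fails.*] If (A4) fails, then $\Gamma\subseteq\Pi_5$. If (A4) holds, then (A2) fails, and $\Gamma\subseteq\Pi_8$.

[*Case 4: (wC) holds.*] Then (A2) and (A7) fail. Suppose that (A4) holds. By Proposition 7.5, (E) and (wE) fail, so (A1) holds. By the same proposition, (BE), (EBE) and (LE) fail, and $\Gamma\subseteq\Pi_9$. Suppose that (A4) fails. By Proposition 7.6, (CF) or (wE) fails, so $\Gamma\subseteq\Pi_6$ or $\Gamma\subseteq\Pi_7$.

This proves (2). Every $\Pi_i$ contains (A1), so by (2) every satisfiable superset of $\Pi_i$ lies in some $\Pi_j$. Table 1 shows that the nine sets are pairwise incomparable. Hence each is maximal, and its operator violates all omitted postulates. This proves (1). ∎

*Proof of Corollary 5.2.* If the operator violates (OI) or satisfies (A1), apply Theorem 5.1 to the set of all postulates it satisfies. If it satisfies (sC) or (W), then Cases 1 and 2 above show that it satisfies at most 16 postulates. In the remaining case it satisfies (OI) and violates (A1), (W), (sC) and (CP). By Proposition 7.4(1), it also violates one of (E), (A2), (A4), so it satisfies at most 17 postulates. ∎

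## 8. Related Work and Discussion

The closest work is [3], from which we take the framework, the postulates, lifted marginalization and most of Lemma 3.1. Two operations evaluated there change the domain and fall outside our theorem. According to [3], marginalization satisfies (A3), (W) and (wC), and conditionalization satisfies (A2), (A3), (A4), (E) and (OI). Propositions 7.1 and 7.4 show that neither combination is available without such a change.

Becker et al. [2] showed that transferring Delgrande's axioms to the forgetting of formulas leads to trivial operators. Their result concerns a different list of axioms. In ASP, incompatibilities among forgetting postulates are well established; see Ji, You and Wang [10] and the survey [7].

It is well known that AGM contraction need not commute [9]. The conflict between Vacuity and Recovery in Part I of Proposition 7.4 is an elementary observation of this kind, and we claim no novelty for it. Bochman [5] obtains a commutative contraction by using epistemic states of a different type.

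Several of our operators are built from known parts. Hamming contraction combines Dalal's distance [6] with the way natural contraction lowers worlds [13]. The connection between Dalal's operator and Parikh's notion of relevance [11] is due to Peppas et al. [12]. Haldimann, Kern-Isberner and Beierle [8] study relevance for iterated contraction when the prior state has a syntax splitting, whereas (EP) applies to every prior state. Full contraction is full meet contraction [1] without its vacuity clause. Equation (1) is a dilation in the sense of mathematical morphology, whose use in belief change is developed by Bloch et al. [4]. What we add there is a family $\mathcal D(A)$ that secures (A3), (A6) and (EP) together.

The divide observed in [3] thus has two different causes. The separation between the AGM postulates and the Persistence postulates comes from the choice of operators. The conflicts of the AGM postulates with (W), (sC), (CP) and (OI) hold for every domain-preserving operator. The resets and the tagged and anchored contractions serve to establish satisfiability, and we do not propose them as models of how agents forget.

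## 9. Conclusions and Future Work

For domain-preserving forgetting of contingent formulas over at least three atoms, we determined all maximal satisfiable sets of postulates that contain Inclusion. There are nine. They also account for all satisfiable sets without Order Independence and, from eight atoms on, for all satisfiable sets with Equivalence or weak Equivalence.

Three questions remain open. The first concerns sets that contain (OI) but none of (A1), (E) and (wE). The second is whether condition (iii) of Theorem 5.1 needs eight atoms. The third is a corresponding classification for operators that reduce the signature or the set of worlds.
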